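\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\DeclareMathOperator{\spt}{spt}

\title{Uniform approximation of couplings by truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of a theorem of Bindini and Rajala: a uniformly small change in the marginals of a continuous coupling is realized by a uniformly small change in the coupling.
\end{abstract}

\maketitle

\section{Introduction}

Consider $N \geq 2$ metric spaces $(X_j,d_j)$, each carrying a Borel probability measure $\mu_j$. As usual, $\mu_j$ is understood to be concentrated on its support $S_j$, which is automatic when $X_j$ is separable. We write $X$ for the product of the spaces, $d$ for the sum of the distances and $\mu$ for the product of the measures, so that $S := \spt\mu = S_1\times\dotsb\times S_N$. For a function $F$ on $X$ we set
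\[ \pi_jF(x_j) := \int F(x_1,\dotsc,x_N) \prod_{k\neq j} d\mu_k(x_k). \]
A \emph{marginal} on $X_j$ is a continuous function $\rho_j\geq 0$ with $\int\rho_j\,d\mu_j=1$, and a \emph{coupling} is a continuous function $P\geq 0$ on $X$ with $\int P\,d\mu=1$. The set $\Pi(\rho_1,\dotsc,\rho_N)$ consists of the couplings with $\pi_jP=\rho_j$ on $X_j$ for all $j$.

In regularized optimal transport one minimizes a functional over this set, and so one wants to know whether its elements can follow a small perturbation of the marginals. Bindini and De Pascale \cite{BDP} studied this question in Euclidean space, for the $L^2$ and $W^{1,2}$ distances between the square roots of the densities. For the uniform norm it was answered by Bindini and Rajala.

\begin{thm}[{\cite[Theorem 1.1]{BR}}]\label{thm:main}
Let $\spt\mu$ be compact and let $P$ be a coupling. To each $\eps>0$ there corresponds a number $\sigma(\eps)>0$ with the following property: whenever marginals $\rho_1,\dotsc,\rho_N$ satisfy $\norm{\rho_j-\pi_jP}_{L^\infty(\mu_j)}<\sigma(\eps)$ for all $j$, some $P'\in\Pi(\rho_1,\dotsc,\rho_N)$ satisfies $\norm{P-P'}_{L^\infty(\mu)}<\eps$.
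\end{thm}

The obstacle is the constraint $P'\geq0$. The proof in \cite{BR}, the only earlier one we know, corrects one marginal at a time, by scaling down the slices of $P$ and then restoring the lost mass. The scaling involves division by $\pi_jP$, which may vanish. To control it, $P$ is bounded pointwise by a function of $\pi_jP$. That function is the inverse of a threshold $\sigma_j$ built from the modulus of continuity of $P$ and the measures of balls, and the estimate also uses the monotonicity of $\sigma_j(\eps)/\eps$.

We subtract a constant instead of scaling. On $S$, the new coupling is
\begin{equation}\label{eq:formula}
P'(x) = Q(x)+\frac{\prod_{j=1}^N(\rho_j-\pi_jQ)(x_j)}{\bigl(1-\int Q\,d\mu\bigr)^{N-1}},
\qquad Q=\max(P-\eps,0).
\end{equation}
The function $Q$ is within $\eps$ of $P$ by definition, and the fraction is at most of order $\eps^N/\eps^{N-1}$. One application of compactness shows that its factors are non-negative. All the marginals are corrected at once, and neither a modulus of continuity nor a bound for $P$ in terms of its marginals is needed.

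Adding the normalized product of the deficits $\rho_j-\pi_jQ$ is a known device. It is the last step of the rounding algorithm of Altschuler, Weed and Rigollet \cite[Algorithm 2]{AWR} and of its multi-marginal version \cite[Algorithm 2]{LHCJ}, and it is used for densities in \cite[Section 2]{BDP}. In those works $Q$ is obtained by repeated scaling, and the error is measured in an integral norm. Our contribution is the choice of $Q$ in \eqref{eq:formula}, which makes the uniform estimate immediate.

Section \ref{section:main} contains the complete proof, with explicit thresholds $\tau_j$. Section \ref{section:remarks} adds two remarks, which that proof does not use.
\begin{enumerate}[A.]
\item The thresholds $\tau_j$ are at least as large as those of \cite{BR}, so the quantitative form \cite[Theorem 2.3]{BR} of the result follows too.
\item If the measures have no atoms, the thresholds $\tau_j$ are sharp for every coupling, up to a constant factor in the error.
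\end{enumerate}

\section{Proof of Theorem \ref{thm:main}}\label{section:main}

From now on $S$ is compact. Integrals may be taken over the supports, and the $L^\infty$ norm of a continuous function is the maximum of its absolute value on the support. If $F\in C(X)$, then $\pi_jF\in C(X_j)$ by dominated convergence: indeed, $F$ is bounded when $x_j$ ranges over a convergent sequence and its limit, and every other $x_k$ ranges over $S_k$.

Fix a coupling $P$ and let $M:=\max_S P$. Since $\int P\,d\mu=1$, we have $M\geq1$. For $0<\eps\leq1$ define
\[ R:=\min(P,\eps),\qquad E:=\{x\in S : P(x)\geq\eps\},\qquad \tau_j(\eps):=\min_{x\in E}\pi_jR(x_j). \]
The minimum exists because $E$ is compact and non-empty. If $x\in E$, then $R>\eps/2$ near $x$, and every neighbourhood of $(x_k)_{k\neq j}$ has positive measure, so $\pi_jR(x_j)>0$. Hence
\[ 0<\tau_j(\eps)\leq\eps. \]

We first check that $P-R=\max(P-\eps,0)$ fits under the new marginals. The cut-off $\chi$ below serves only to obtain this outside the supports as well, where the hypothesis gives no information. When $S=X$ we simply have $Q=P-R$.

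\begin{lemma}\label{lemma:truncation}
Let $0<\eps\leq1$, and let $\rho_1,\dotsc,\rho_N$ be marginals with
\begin{equation}\label{eq:close}
\norm{\rho_j-\pi_jP}_{L^\infty(\mu_j)}<\tau_j(\eps),\qquad j=1,\dotsc,N.
\end{equation}
Then there is a non-negative $Q\in C(X)$ such that $Q=P-R$ on $S$ and $\pi_jQ\leq\rho_j$ on $X_j$ for all $j$.
\end{lemma}

\begin{proof}
The sets $U_j:=\{\pi_j(P-R)<\rho_j\}\subseteq X_j$ are open. Their product $U$ contains $E$, because for $x\in E$
\[ \pi_j(P-R)(x_j)\leq\pi_jP(x_j)-\tau_j(\eps)<\rho_j(x_j). \]
Take a continuous $\chi\colon X\to[0,1]$ equal to $1$ on $E$ and to $0$ outside $U$, and put $Q:=\chi\cdot(P-R)$. As $P-R$ vanishes on $S\setminus E$, we have $Q=P-R$ on $S$. On $U_j$ we have $\pi_jQ\leq\pi_j(P-R)<\rho_j$, and outside $U_j$ we have $\pi_jQ=0\leq\rho_j$.
\end{proof}

It remains to add the missing mass.

\begin{thm}\label{thm:quantitative}
Under the hypotheses of Lemma \ref{lemma:truncation}, there is $P'\in\Pi(\rho_1,\dotsc,\rho_N)$ with
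\[ \norm{P-P'}_{L^\infty(\mu)}<K\eps,\qquad K:=2^NM^{N-1}. \]
\end{thm}

\begin{proof}
With $Q$ as in the lemma, the functions $r_j:=\rho_j-\pi_jQ$ are continuous and non-negative. They all have the same integral
\[ m:=1-\int Q\,d\mu=\int R\,d\mu\geq\frac{\eps}{M}, \]
where the inequality holds because $R\geq\eps P/M$ on $S$. The function
\[ P'(x):=Q(x)+\frac{r_1(x_1)\dotsm r_N(x_N)}{m^{N-1}} \]
is therefore continuous and non-negative on $X$, and $\pi_jP'=\pi_jQ+r_j=\rho_j$. On $S_j$ we have $r_j=(\rho_j-\pi_jP)+\pi_jR<2\eps$. Thus, on the compact set $S$,
\[ -\eps\leq -R\leq P'-P<\frac{(2\eps)^N}{(\eps/M)^{N-1}}=K\eps. \qedhere \]
\end{proof}

Theorem \ref{thm:main} follows, for every $\eps>0$, by taking
\[ \sigma(\eps):=\min_{1\leq j\leq N}\tau_j\bigl(\min(1,\eps/K)\bigr). \]

\section{Remarks on Theorem \ref{thm:main}}\label{section:remarks}

We keep the notation of Section \ref{section:main}, with $0<\eps\leq1$.

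\subsection*{A. The thresholds of Bindini and Rajala}

Let
\[ \omega(r):=\sup_{d(x,y)\leq r}|P(x)-P(y)|,\qquad f_k(r):=\inf_{z\in S_k}\mu_k(B(z,r)), \]
where balls are open, and let $\omega^{-1}(t):=\sup\{r\geq0:\omega(r)\leq t\}\in[0,\infty]$ be the inverse modulus of continuity.\footnote{The formula printed for this inverse in \cite{BR} is $\sup\{d(x,y):|P(x)-P(y)|\leq t\}$, which we take to be a misprint. The argument there needs $d(x,y)<\omega^{-1}(t)$ to imply $|P(x)-P(y)|\leq t$, and our $\omega^{-1}(t)$ is the largest radius with this property. With the printed formula the quantitative statement would fail. For $P=6\max(x_1-x_2,0)$ on $[0,1]^2$ with Lebesgue measure it would give $\sigma_j(\eps)=\eps$, hence an error linear in the perturbation. This contradicts Remark B, since $\tau_1(\eps)\leq\pi_1P(\eps/6)=\eps^2/12$.} The thresholds used in \cite{BR} are
\[ \sigma_j(\eps):=\eps\sup_{0<\theta<1}(1-\theta)\prod_{k\neq j}f_k\Bigl(\frac{\omega^{-1}(\theta\eps)}{N-1}\Bigr). \]

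We claim that $\sigma_j(\eps)\leq\tau_j(\eps)$. The computation is the one in \cite[Lemma 2.1]{BR}, applied to $R$ in place of $P$. Fix $x\in E$ and $\theta\in(0,1)$, and let $r:=\omega^{-1}(\theta\eps)$. If $y_j=x_j$ and $y_k\in B(x_k,r/(N-1))$ for all $k\neq j$, then $d(x,y)<r$. Hence $P(y)\geq(1-\theta)\eps$, and so $R(y)\geq(1-\theta)\eps$. Integrating over these $y$ gives
\[ \pi_jR(x_j)\geq(1-\theta)\eps\prod_{k\neq j}f_k\Bigl(\frac{r}{N-1}\Bigr), \]
which proves the claim.

Consequently Theorem \ref{thm:quantitative} holds with $\sigma_j$ in place of $\tau_j$ in \eqref{eq:close}. This proves \cite[Theorem 2.3]{BR}, which asserts that conclusion for $0<\eps<\kappa$ with some constants $\kappa,K$ depending on $P$. Here $\kappa=1$ and $K=2^NM^{N-1}$. We have not optimized $K$, and the value appearing in the proof in \cite{BR} can be smaller.

\subsection*{B. Sharpness of the thresholds $\tau_j$}

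In \cite[Section 3]{BR}, sharpness of $\sigma_j$ is shown by means of particular Lipschitz couplings. For $\tau_j$ the corresponding statement holds for every coupling $P$: \emph{if $\mu_j$ has no atoms, there is a marginal $\rho_j$ with $\norm{\rho_j-\pi_jP}_{L^\infty(\mu_j)}\leq\tau_j(\eps)$ such that every coupling $P'$ with $\pi_jP'=\rho_j$ satisfies $\norm{P-P'}_{L^\infty(\mu)}\geq\eps$.}

To see this, write $\tau:=\tau_j(\eps)$ and choose $x\in E$ with $\pi_jR(x_j)=\tau$. Since $x_j$ is not an atom, there is a continuous $\varphi\colon X_j\to[0,1]$ with $\varphi(x_j)=1$ and $\int\varphi\,d\mu_j\leq1/2$. Set
\[ \rho_j:=\pi_jP-\varphi\min(\pi_jP,\tau)+a(1-\varphi), \]
where the constant $a$ is determined by $\int\rho_j\,d\mu_j=1$. Then $0\leq a\leq\tau$, so $\rho_j$ is a marginal and $|\rho_j-\pi_jP|\leq\tau$. As $\pi_jP(x_j)\geq\pi_jR(x_j)=\tau$, we also have $\rho_j(x_j)=\pi_j(P-R)(x_j)$.

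Now let $P'$ be a coupling with $\norm{P-P'}_{L^\infty(\mu)}<\eps$. Then $P'\geq\max(P-\eps,0)=P-R$ on $S$. The inequality is strict at $x$, hence also near $x$. It follows that $\pi_jP'(x_j)>\pi_j(P-R)(x_j)=\rho_j(x_j)$, so $\pi_jP'\neq\rho_j$.

\begin{thebibliography}{9}

\bibitem{AWR}
J.~Altschuler, J.~Weed and P.~Rigollet,
\emph{Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration},
Advances in Neural Information Processing Systems 30 (2017).

\bibitem{BDP}
U.~Bindini and L.~De Pascale,
\emph{From wave-functions to single electron densities},
arXiv:1907.02024 (2019).

\bibitem{BR}
U.~Bindini and T.~Rajala,
\emph{Uniform approximation of continuous couplings},
arXiv:2108.10593 (2021).

\bibitem{LHCJ}
T.~Lin, N.~Ho, M.~Cuturi and M.~I.~Jordan,
\emph{On the complexity of approximating multimarginal optimal transport},
J. Mach. Learn. Res. 23 (2022); arXiv:1910.00152.

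\end{thebibliography}

\end{document}
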